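# Stochastic Matching Bandits with Few Solver Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic matching bandits, a platform repeatedly assigns $N$ agents to $K$ arms that choose by unknown multinomial logit (MNL) models. The best assignment is NP-hard to compute. Kim and Oh obtain $\widetilde O(\sqrt T)$ regret with $O(\log\log T)$ optimization updates, each of which calls an exact solver about $NK$ times. We determine how far the total number of calls can be reduced.

Fix the feature dimension and let $T$ be polynomial in $K$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, the best regret of a polynomial-time learner with $1\le Q\le K^{1-\Omega(1)}$ calls is
$$K\sqrt T+K(T/Q)^{2/3},$$
up to a factor $K^{o(1)}$. At this precision, $\log\log T$ calls are no better than one, and optimal regret takes $\min\{K,T^{1/4}\}$ calls. The lower bound holds for fully adaptive learners and for any solver that returns an assignment, even with scalar features and two agents per arm. In dimension $r$, improving on $T^{2/3}$ at all polynomial horizons takes nearly $Kr$ calls.

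## 1 Introduction

Ride-hailing services and labor platforms offer each provider a short list of requests, and the provider accepts at most one. Kim and Oh (2025) model this as a *stochastic matching bandit* (SMB). Because the lists must be disjoint, planning is NP-hard even when the preferences are known.

Their remedy is to optimize rarely. Their algorithms work in $O(\log\log T)$ batches and have regret of order $K^{3/2}\sqrt T$. Within a batch, however, their first algorithm solves a separate problem for every surviving agent–arm pair, for a total of $O(NK\log\log T)$ solver calls. In a large market, the factor $NK$ accounts for almost all of this cost.

Lower bounds on batches do not show that this factor is needed. A learner could call the solver a few times, edit the returned assignments, and adapt after every round at little cost. This leads to the question:

*How many solver calls does an otherwise efficient learner need in order to reach a given regret?*

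We answer it with matching upper and lower bounds.

**Summary of Contributions.**

- We prove that an efficient learner with $Q\le K^{1-\Omega(1)}$ calls has regret at least $K^{1-o(1)}(T/Q)^{2/3}$, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$ (Theorem 4.1). The learner may time its calls freely and may play assignments that the solver never returned.
- We give an algorithm that attains this rate at every fixed dimension (Theorem 5.2). It reaches regret $\widetilde O(K\sqrt T)$ with $\widetilde O(\min\{K,T^{1/4}\})$ calls, whatever the number of agents.
- For growing dimension $r$, we show that $(Kr)^{1-\varepsilon}$ calls leave the regret exponent at $2/3$ (Theorem 6.1). In particular, the factor $NK$ cannot in general be replaced by $(NK)^{1-\varepsilon}$.

## 2 Related Work

**Matching and MNL Bandits.** Besides their batched algorithms, Kim and Oh (2025) give an optimistic algorithm with regret $\widetilde O(rK\sqrt T)$ and one call per round. The determinant-doubling rule of Abbasi-Yadkori et al. (2011) reduces such an algorithm to $O(Kr\log T)$ calls. We regard this endpoint of Theorem 5.2 as routine; the new part concerns smaller budgets. Our optimism argument is that of Agrawal et al. (2019).

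**Batches, Switches and Oracle Calls.** Lower bounds for batches (Perchet et al., 2016; Gao et al., 2019) and switches (Simchi-Levi and Xu, 2019; Dong et al., 2020) rely on limited adaptivity, which we do not impose. Kim, Vojnović and Oh (2025) distinguish rounds of oracle use from individual calls, and use $O(d\log\log T)$ calls for semi-bandits with $d$ base arms. Hazan and Koren (2016) and Attias et al. (2026) prove lower bounds when the decision class is hidden behind oracles. In SMB the market is explicit, so a lower bound needs a complexity assumption: if $\mathsf P=\mathsf{NP}$, no solver is needed.

**Help Bits and Compositions.** We treat the solver's answers as help bits. Amir, Beigel and Gasarch (2003) showed that polynomially many SAT instances cannot be decided with fewer help bits than instances, unless the polynomial hierarchy collapses. See also Beigi et al. (2014) and the direct product theorems of Drucker (2013). Lemma A.1 adapts this principle to a learner. To store many formulas in a small market we use the induced matchings of Behrend (1946) and Ruzsa and Szemerédi (1978). Dell and van Melkebeek (2014) used related packings for kernelization lower bounds. Our ring gadget resembles the switch gadget of Dell and Marx (2012).

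## 3 Problem Statement

We use the model of Kim and Oh (2025). A *market* has $N$ agents, $K$ arms, a capacity $L$, features $x_n\in\mathbb R^r$ with $r\le N$, and rewards $w_{n,k}\in[0,1]$. The learner knows the market. Arm $k$ has an unknown parameter $\theta_k\in\mathbb R^r$, and $v_{n,k}=\exp(x_n^\top\theta_k)$ is the *attraction* of agent $n$ for arm $k$.

**Assumption 3.1.** All features and all parameters have Euclidean norm at most $1$.

An *assignment* $\mathbf S=(S_1,\dots,S_K)$ consists of disjoint sets of at most $L$ agents each. Let $\mathcal M$ be the set of assignments. When offered $S$, arm $k$ accepts $n\in S$ with probability $v_{n,k}/(1+\sum_{n'\in S}v_{n',k})$, and otherwise accepts nobody. Given the offers, choices are independent, and the learner observes them. The expected revenue is
$$R_k(S;v)=\frac{\sum_{n\in S}w_{n,k}v_{n,k}}{1+\sum_{n\in S}v_{n,k}},\qquad R(\mathbf S;v)=\sum_kR_k(S_k;v).$$
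A learner that plays $\mathbf S_1,\dots,\mathbf S_T$, with $T\ge3$, has regret
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big[\max_{\mathbf S\in\mathcal M}R(\mathbf S;v)-R(\mathbf S_t;v)\Big].$$

**Definition 3.2 (Solver calls).** A *solver* is any function that maps the market and a query string to an element of $\mathcal M$. The *exact solver* maps attractions $\bar v$ to a maximizer of $R(\cdot\,;\bar v)$. An *efficient learner with budget $Q$* is a randomized algorithm that is given $T$ and $Q$, makes at most $Q$ solver calls, and otherwise runs in total time $\mathrm{poly}(N,K,T)$.

Our algorithm uses the exact solver. Our lower bounds hold for every solver, including the constrained maximizations of confidence bounds used by Kim and Oh.

Learners read real inputs through their binary expansions. We describe our algorithm in exact arithmetic, since rounding to polynomially many bits changes its regret bound by $O(1)$.

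## 4 Optimization in Stochastic Matching Bandits: The Cost of Exploration

If the parameters were known, one call would suffice. The remaining calls are needed for exploration: to test an agent–arm pair without losing revenue, the learner needs a nearly optimal assignment that contains it. The following theorem, proved in Appendix A.1, quantifies this cost.

**Theorem 4.1.** *Assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. Fix $L\ge2$, $a>0$, $0\le b<1$ and $\varepsilon>0$, and put $T=\lceil K^a\rceil$ and $Q=\lceil K^b\rceil$. For every solver and every efficient learner with budget $Q$, there are infinitely many $K$ for which some instance with $N=K$ and $r=1$ has*
$$\mathcal R(T)\ \ge\ K^{1-\varepsilon}\Big(\sqrt T+(T/Q)^{2/3}\Big).$$

The assumption holds unless the polynomial hierarchy collapses. The condition $L\ge2$ is needed, since for $L=1$ planning is bipartite matching.

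**Hard Markets.** Ignore factors $K^{\varepsilon}$. The market splits into $K/Q$ submarkets, each with $Q$ arms and somewhat more than $Q$ *options*. An option is a family of assignments that tests one particular arm. All options have equal revenue, except that one per submarket may be better by $\Delta$.

To play an option without loss, the learner must solve about $Q$ small SAT instances stored in the reward table. The market therefore holds somewhat more than $KQ$ instances, while $Q$ calls return only about $KQ$ bits. Most options stay out of reach.

Testing such an option costs a constant per sample. Testing them all costs $K/\Delta^2$, and ignoring them costs $(K/Q)\Delta T$. The two costs balance at $K(T/Q)^{2/3}$.

## 5 Learning with a Budget of Solver Calls

Our algorithm keeps an assignment until the information about many arms has become outdated. A warm-up limits the damage that the few outdated arms can do.

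**Estimation.** Define
$$G(S)=\frac{1}{(|S|+1)^2}\sum_{n\in S}x_nx_n^\top,\qquad V_{k,t}=I+\sum_{t'<t}G(S_{k,t'}).$$
Let $l_{k,t}$ be the negative log-likelihood of the choices of arm $k$ before round $t$. Let $\widehat\theta_{k,t}$ minimize this convex function over the unit ball, up to additive error $1$.

**Confidence Bound Construction.** Put $\Gamma=2+\ln(KT(3T)^r)$ and $\beta=2\sqrt{2e^3\Gamma+4}$. The optimistic attractions in round $t$ are
$$\bar v_{n,k}=\exp\big(x_n^\top\widehat\theta_{k,t}+\beta\|x_n\|_{V_{k,t}^{-1}}\big).\tag{1}$$

**Scheduling.** Let $\tau$ be the round of the latest call. Arm $k$ is *stale* in round $t$ if $\det V_{k,t}>2\det V_{k,\tau}$. We tolerate $m$ stale arms and warm up for $T_0$ rounds, where
$$D=Kr\log_2(1+T),\qquad m=\min\{K,\lfloor 2D/Q\rfloor\},\qquad T_0=\big\lceil(\beta T)^{2/3}(D/m)^{1/3}\big\rceil.$$
If $m=0$, we set $T_0=0$.

> **Algorithm 1.** Start with the empty assignment $\bar{\mathbf S}$. In round $t=1,\dots,T$:
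>
> 1. Call the exact solver on (1), and store its answer as $\bar{\mathbf S}$, if $t=T_0+1$. When $m<K$, also do so if $t=1$ or if more than $m$ arms are stale.
> 2. If $t>T_0$, play $\bar{\mathbf S}$.
> 3. If $t\le T_0$, give each pair $(n,k)$ the weight $\|x_n\|^2_{V_{k,t}^{-1}}$, and find a maximum-weight matching $E_t$ with at most $m$ pairs. Play $\bar{\mathbf S}$ after removing the matched agents and replacing the set of arm $k$ by $\{n\}$ for each $(n,k)\in E_t$.

Step 3 takes polynomial time and needs no solver. The next two statements are proved in Appendices A.2 and A.3.

**Proposition 5.1 (Number of Solver Calls).** *Algorithm 1 makes at most $Q$ calls.*

**Theorem 5.2.** *For all $N,K,L,r$ and $Q\ge1$, Algorithm 1 has*
$$\mathcal R(T)=\widetilde O\Big(rK\sqrt T+r^{4/3}K(T/Q)^{2/3}\Big),$$
*where $\widetilde O$ hides only constants and powers of $\log(KT)$. The second term is absent if $Q>2Kr\log_2(1+T)$.*

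**Corollary 5.3.** *Regret $\widetilde O(rK\sqrt T)$ is attainable with $O(\min\{Kr\log T,\ \sqrt r\,T^{1/4}\})$ calls.*

**Discussion on the Tightness of the Regret Bound.** Fix $r$ and $L\ge2$, and let $T$ be polynomial in $K$. Under the assumption of Theorem 4.1, the two theorems give the following rates, up to factors $K^{o(1)}$.

| Budget $Q$ | Best regret of an efficient learner |
|---|---|
| between $1$ and $K^{o(1)}$ | $KT^{2/3}$ |
| polynomially below $\min\{K,T^{1/4}\}$ | $K(T/Q)^{2/3}$ |
| above $\min\{2D,T^{1/4}\}$ | $K\sqrt T$ |

For $T\le K^4$, the number of calls needed for optimal regret grows as $T^{1/4}$. The doubly logarithmic growth in Kim and Oh's count is thus possible only because of its polynomial prefactor. For longer horizons there is a jump: as $Q$ crosses $K$, the regret falls from $K^{1/3}T^{2/3}$ to $K\sqrt T$.

The same formula gives the cost of their regret bound $K^{3/2}\sqrt T$. One call suffices when $T\le K^3$. Beyond that, the required number is $\min\{K,(T/K^3)^{1/4}\}$.

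## 6 Without a Bound on the Dimension

When $r$ grows, Corollary 5.3 uses up to $\widetilde O(Kr)$ calls. This is also necessary, as we prove in Appendix A.4.

**Theorem 6.1.** *Assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. Fix $a\ge11$, $b>0$ and $0<\varepsilon<1$. Put $r=\lceil K^b\rceil$, $T=\lceil(Kr)^a\rceil$ and $Q=\lceil(Kr)^{1-\varepsilon}\rceil$. For every solver and every efficient learner with budget $Q$, there are infinitely many $K$ for which some instance of dimension $r$, with $N\le K^2r$ and $L=O(\log K)$, has*
$$\mathcal R(T)\ge T^{2/3}/(Kr)^3.$$

**Corollary 6.2.** *Under the same assumption, for no $\varepsilon>0$ does an efficient learner with $(NK)^{1-\varepsilon}\,\mathrm{polylog}(T)$ calls have regret $\mathrm{poly}(N,K)\,T^{2/3-\varepsilon}$ on all instances.*

Indeed, the instances of Theorem 6.1 have $NK\le K^3r$. For large $b$, such a learner makes at most $(Kr)^{1-\varepsilon/2}$ calls on them. For large $a$, its regret then contradicts the theorem.

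## 7 Conclusion

At fixed dimension, we determined the trade-off between regret and solver calls in stochastic matching bandits. Kim and Oh's $O(NK\log\log T)$ calls can be reduced to about $\min\{K,T^{1/4}\}$ while attaining optimal regret. No further polynomial reduction is possible unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.

**Limitations.** The lower bounds hold for infinitely many market sizes and do not resolve factors $K^{o(1)}$. The exact dependence of the regret on $r$ remains open. Algorithm 1 limits calls but is not batched.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- S. Agrawal, V. Avadhanula, V. Goyal, A. Zeevi. MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.
- A. Amir, R. Beigel, W. Gasarch. Some connections between bounded query classes and non-uniform complexity. *Information and Computation*, 2003.
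- I. Attias, S. Hanneke, A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
- F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- S. Beigi, O. Etesami, A. Gohari. The value of help bits in randomized and average-case complexity. arXiv:1408.0499, 2014.
- H. Dell, D. Marx. Kernelization of packing problems. SODA, 2012.
- H. Dell, D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *JACM*, 2014.
- K. Dong, Y. Li, Q. Zhang, Y. Zhou. Multinomial logit bandit with low switching cost. ICML, 2020.
- A. Drucker. Nondeterministic direct product reductions and the success probability of SAT solvers. FOCS, 2013.
- Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.
- E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
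- J. Kim, M. Oh. Stochastic matching bandits with rare optimization updates. arXiv:2509.04194, 2025.
- J. Kim, M. Vojnović, M. Oh. Oracle-efficient combinatorial semi-bandits. NeurIPS, 2025.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
- I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 1978.
- D. Simchi-Levi, Y. Xu. Phase transitions and cyclic phenomena in bandits with switching constraints. NeurIPS, 2019.

## A Appendix

We use two elementary facts. First, for every real $\rho$,
$$\Big(1+\sum_{n\in S}v_{n,k}\Big)\big(R_k(S;v)-\rho\big)=\sum_{n\in S}v_{n,k}(w_{n,k}-\rho)-\rho.\tag{2}$$
Second, multiplying some attractions by $1+\Delta$ tilts an arm's choice distribution by $\ln(1+\Delta)$ times an indicator. By Hoeffding's lemma, the divergence between the two distributions satisfies, in either direction,
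$$\mathrm{KL}\le\Delta^2/8.\tag{3}$$

### A.1 Proof of Theorem 4.1

#### A.1.1 Locks

An *array* consists of pairs $(\phi^0_{i,s},\phi^1_{i,s})$ of $\ell$-bit formulas, indexed by *options* $i\in[A]$ and *slots* $s\in[g]$. Each pair must have a satisfiable member. Ill-formed strings count as unsatisfiable.

A *lock* for an array is a market with base parameters $\theta^0$ and a set of *valid* assignments. Each valid assignment has an option $i\in[A]$ and a *key* $\sigma\in\{0,1\}^g$. Each option $i$ has an arm $k_i$ and a set of agents $I_i$, and options with the same arm have disjoint sets. The agents in $\bigcup_iI_i$ are *marked*, and $\mu$ is their number. A lock with *margin* $\gamma\le1$ has the following properties.

- **(L1)** Every option has a valid assignment. If a valid assignment has option $i$ and key $\sigma$, then $\phi^{\sigma_s}_{i,s}$ is satisfiable for every $s$.
- **(L2)** A valid assignment with option $i$ uses exactly one marked agent. This agent lies in $I_i$, is offered to $k_i$, and has base attraction at most $1$ there.
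- **(L3)** Under $\theta^0$, all valid assignments earn the same revenue $R^0$. All others earn at most $R^0-\gamma\mu$.
- **(L4)** For $0<\Delta\le\gamma/2$, there are parameters $\theta^i$ that multiply $v_{n,k_i}$ by $1+\Delta$ for $n\in I_i$ and change no other attraction. Assumption 3.1 holds for $\theta^0$ and every $\theta^i$.
- **(L5)** The market's dimensions and $\gamma$ do not depend on the formulas. The base attractions are rational. Polynomial-size circuits compute them, and any polynomial number of bits of the market, from the array. They also compute the validity, option and key of an assignment.

Under $\theta^i$, an assignment earns
$$\begin{cases}\text{at least }R^0+\gamma\Delta/3&\text{if it is valid with option }i,\\ \text{exactly }R^0&\text{if it is valid with another option},\\ \text{at most }R^0-\gamma\mu/2&\text{if it is invalid.}\end{cases}\tag{4}$$
The second line follows from (L2). The third holds because the revenue of $k_i$ grows by a factor of at most $1+\Delta$, hence by at most $\Delta$.

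For the first line, let $\rho$ and $U$ be the base revenue and the MNL denominator at $k_i$. Let $v\le1$ and $w$ be the attraction and reward of the marked agent. Deleting this agent makes the assignment invalid, so (2) and (L3) give $v(w-\rho)\ge\gamma(U-v)$. By (2) again, the gain under $\theta^i$ is $\Delta v(w-\rho)/(U+\Delta v)$. This is at least $\gamma\Delta/3$, because $U-v\ge1$.

**The Hard Distribution.** Combine locks for $J$ arrays of the same shape, with zero rewards between different locks. We will always have $J=1$ or $\mu=1$. When $J>1$, corresponding agents in different locks have the same features. We may pad the market with arms and agents whose rewards, features and parameters are zero.

Each lock independently gets a *state*. The state is $0$ with probability $1/2$, and each $i\in[A]$ with probability $1/(2A)$. State $i$ means parameters $\theta^i$.

The *restriction* of an assignment to a lock keeps the pairs whose agent and arm both belong to that lock. Deleting a zero-reward agent cannot lower revenue. So the regret in a round is at least the sum of the regrets of the restrictions.

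Option $i$ of lock $j$ is *opened* if, in some round, the restriction to lock $j$ is valid with option $i$. Let $W$ be the number of opened pairs $(j,i)$.

#### A.1.2 Few Calls Open Few Options

**Lemma A.1.** *Consider a family of combined markets indexed by $\ell$. Suppose that $N,K,A,g,J,T,Q$ and the bit length of $\Delta$ are polynomial in $\ell$, and that*
$$\log T=o(g),\qquad Q\log|\mathcal M|=o(JAg).\tag{5}$$
*Assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. For every solver and efficient learner with budget $Q$, there are infinitely many $\ell$ for which some arrays give $\mathbb E W\le JA/8$.*

*Proof.* Suppose that $\mathbb EW>JA/8$ for all large $\ell$ and all arrays. Since $W\le JA$, we then have $\mathbb P(W\ge JA/16)\ge1/16$. We construct nondeterministic circuits for unsatisfiability.

Let $\omega$ consist of the states, the learner's coins, and one uniform number for each arm and round that determines the arm's choice. Let $\Phi$ denote the $J$ arrays, and let $\pi=(\pi_{j,i})$ be a list of $JA$ keys. Define the predicate $\Pi(\Phi,\pi,\omega)$ as follows:

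> There is a sequence of $Q$ assignments which, when supplied as the solver's answers, makes the learner open at least $JA/16$ pairs $(j,i)$ with key $\pi_{j,i}$.

The simulated learner is stopped if it exceeds its time bound or its budget.

For fixed $\omega$, this predicate has polynomial-size nondeterministic circuits, by (L5). The uniform numbers can be hard-wired. They are compared only with fractions of polynomial bit length, so each can be replaced by a rational of polynomial length that gives the same comparisons.

Let $\mathcal D_0$ and $\mathcal D_1$ be arbitrary distributions on unsatisfiable and satisfiable $\ell$-bit formulas, respectively. Number the $H=JAg$ formula pairs by $e\in[H]$, and write $\pi_e$ for the corresponding key bit. For $0\le h\le H$, define hybrid $h$ by drawing $\omega$, a uniform $\pi$, and then independently
$$\phi_e^{\pi_e}\sim\mathcal D_1,\qquad \phi_e^{1-\pi_e}\sim\begin{cases}\mathcal D_1&e\le h,\\ \mathcal D_0&e>h.\end{cases}$$

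In hybrid $0$, (L1) forces every key to agree with $\pi$. The true solver answers therefore show that $\mathbb P(\Pi)\ge1/16$.

In hybrid $H$, $\pi$ is independent of $(\Phi,\omega)$. For a fixed answer sequence, each option is opened with at most $T$ different keys. A union bound over answer sequences and sets of options, together with (5), gives
$$\mathbb P(\Pi)\le|\mathcal M|^Q\,2^{JA}\,(T2^{-g})^{JA/16}=o(1).$$

Hence $\mathbb P(\Pi)$ drops by at least $\alpha=1/(32H)$ between two consecutive hybrids. These hybrids differ in the law of one formula. By averaging, we can fix everything else. This gives a function $f:\{0,1\}^\ell\to\{0,1\}$ with
$$\mathbb E_{\mathcal D_0}f-\mathbb E_{\mathcal D_1}f\ge\alpha.$$
It has a nondeterministic circuit whose polynomial size bound does not depend on $\mathcal D_0$ or $\mathcal D_1$.

By the minimax theorem, some distribution over such functions satisfies $\mathbb E f(\phi)-\mathbb Ef(\phi')\ge\alpha$ for every unsatisfiable $\phi$ and every satisfiable $\phi'$. By Hoeffding's inequality, some sample of $O(\ell/\alpha^2)$ functions approximates all $2^\ell$ means within $\alpha/3$. A formula is then unsatisfiable exactly when the number of sampled functions accepting it reaches a fixed threshold. This condition has a polynomial-size nondeterministic circuit. So $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, and taking complements contradicts the assumption. ∎

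#### A.1.3 Unopened Options Cause Regret

**Lemma A.2.** *If $\mathbb EW\le JA/8$, then the regret $\bar{\mathcal R}$ averaged over the states satisfies*
$$\bar{\mathcal R}\ge\frac{\gamma J}{24}\min\Big\{\frac A{\Delta^2},\ \Delta T\Big\}.$$

*Proof.* A *sample* of $(j,i)$ is a round in which arm $k_i$ of lock $j$ is offered an agent of $I_i$, from any lock. In each round, a marked agent causes a sample of at most one pair.

Suppose a marked agent causes a sample of a pair that is never opened. Then the restriction to the agent's own lock is invalid in that round. This follows from (L2), both when $\mu=1$ and when $J=1$. By (4), that lock loses at least $\gamma\mu/2$, and it has $\mu$ marked agents. So the expected number of samples of unopened pairs is at most $2\bar{\mathcal R}/\gamma$.

Let $F_{j,i}$ be the event that $(j,i)$ is never opened and has at most $\Delta^{-2}$ samples. Let $\mathbb P_{j,i}$ be the law conditional on lock $j$ having state $i$. We may assume $\bar{\mathcal R}\le\gamma JA/(16\Delta^2)$, since otherwise we are done. Markov's inequality gives
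$$\frac12\sum_{j,i}\mathbb P_{j,0}(F_{j,i}^c)\le\sum_{j,i}\mathbb P(F_{j,i}^c)\le\mathbb EW+\frac{2\Delta^2\bar{\mathcal R}}\gamma\le\frac{JA}4.$$

Stop the run just before the feedback of sample number $\lfloor\Delta^{-2}\rfloor+1$ of $(j,i)$, if there is one. The stopped history determines $F_{j,i}$. Solver answers depend only on the market and the queries, so they add no divergence. By (3) and the chain rule, the stopped laws under $\mathbb P_{j,0}$ and $\mathbb P_{j,i}$ have divergence at most $1/8$. Pinsker's inequality gives $\mathbb P_{j,i}(F_{j,i})\ge\mathbb P_{j,0}(F_{j,i})-1/4$. Hence $\sum_{j,i}\mathbb P_{j,i}(F_{j,i})\ge JA/4$.

If lock $j$ has state $i$ and $F_{j,i}$ occurs, that lock loses at least $\gamma\Delta/3$ in every round, by (4). Therefore
$$\bar{\mathcal R}\ge\frac1{2A}\cdot\frac{JA}4\cdot\frac{\gamma\Delta T}3=\frac{\gamma J\Delta T}{24}.\qquad∎$$

#### A.1.4 Circuits as Markets

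For the analysis, give each agent a price $p_n\ge0$, and write $p(S)=\sum_{n\in S}p_n$. The *surplus* of $S$ at arm $k$ is its base revenue minus $p(S)$. The arm *demands* the sets of size at most $L$ that have maximum surplus. Its *gap* is the least loss in surplus from any other such set.

An assignment is *tight* if every arm gets a demanded set and every agent of positive price is used. Revenue equals total surplus plus the total price of the used agents. This gives the following observation.

> **(P)** All tight assignments earn the same revenue. If all gaps and positive prices are at least $\gamma_0$, every other assignment earns at least $\gamma_0$ less.

Call an agent *light* if its price is $1/24$ and *heavy* if its price is $1/4$. The next two kinds of arm have base parameter $0$, so all their base attractions are $1$. Unspecified rewards are zero.

**Selectors.** A selector has a level $0<\lambda\le1/24$ and a list of agents with prices in $[\lambda,1/4]$. A listed agent $n$ has reward $2(p_n+\lambda)$. A set $S$ of $j$ listed agents has surplus
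$$\frac{2j\lambda-(j-1)p(S)}{j+1}.$$
This equals $0$ for $j=0$ and $\lambda$ for $j=1$. For $j\ge2$ it is at most $j(3-j)\lambda/(j+1)\le2\lambda/3$. Unless stated otherwise, $\lambda=1/24$.

**Forks.** A fork has two light agents $n,n'$ of reward $1/2$ and a heavy agent $n''$ of reward $1$. Up to exchanging $n$ and $n'$, the surpluses are:

| Set | $\emptyset$ | $\{n\}$ | $\{n''\}$ | $\{n,n'\}$ | $\{n,n''\}$ | $\{n,n',n''\}$ |
|---|---|---|---|---|---|---|
| $24\times$ surplus | 0 | 5 | 6 | 6 | 5 | 4 |

Adding zero-reward agents never raises surplus. Adding one to a maximizing set above removes at least a quarter of its revenue. So, for every $L\ge2$:

- A selector demands exactly the listed singletons and has gap at least $\lambda/3$.
- A fork demands exactly $\{n''\}$ and $\{n,n'\}$ and has gap at least $1/24$.

**Bundles.** Given light agents $n_1,\dots,n_j$, add private light agents $n'_h$ and private heavy agents $n''_h$, for $h\in\mathbb Z/j\mathbb Z$. For each $h$, add a fork on $n_h,n'_h,n''_h$ and a selector with list $\{n'_h,n''_{h+1}\}$.

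In a tight assignment, fork $h$ takes its light pair exactly when selector $h$ takes $n''_{h+1}$. This happens exactly when fork $h+1$ takes its light pair. So the ring takes all of $n_1,\dots,n_j$ or none of them, and it can do either. We call the ring a *bundle* on these agents.

**Circuits.** Take a Boolean circuit of fan-in two, and regard the requirement that it accept as one more gate. Introduce light agents $\langle z\rangle$ for each wire $z$ and $\langle C\rangle$ for each gate $C$. For each incidence of $z$ and $C$, introduce light agents $\langle z,C,0\rangle$ and $\langle z,C,1\rangle$. A wire may also carry extra light agents, called *ports*. Add the following bundles.

- For each wire $z$ and bit $c$, a bundle on $\langle z\rangle$ and all agents $\langle z,C,1-c\rangle$. If $c=0$, it also contains the ports of $z$.
- For each gate $C$ and each allowed tuple $(c_z)$ of values of its wires, a bundle on $\langle C\rangle$ and the agents $\langle z,C,c_z\rangle$.

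A tight assignment activates exactly one bundle for each wire and one for each gate. The incidence agents force these choices to agree, so they describe an accepting computation. Conversely, every accepting computation can be realized in this way.

The ports of value $1$ are exactly those left for further arms, which must use them all. The number of arms and agents is linear in the number of wires, gates and ports.

#### A.1.5 A Lock with Constant Margin

**Lemma A.3.** *There is an absolute constant $c_0$ with the following property. Fix $d\ge3$ and $L\ge2$, and let $q\le\mathrm{poly}(\ell)$. For large $\ell$, there are locks with*
$$A=q^d,\qquad g\ge A^{1-2/d}/d,\qquad r=\mu=1,\qquad\gamma=1/72,$$
*that have at most $A\ell^{c_0}$ arms and agents.*

*Proof.* Squared norms on $[q]^d$ take at most $dq^2$ values. So some sphere about the origin contains a set $B\subseteq[q]^d$ of size $g\ge q^{d-2}/d$. Index options by $i\in[q]^d$ and slots by $s\in B$. Let $y_{i,s}\in\{0,1\}^{2\ell}$ be the concatenation of $\phi^0_{i,s}$ and $\phi^1_{i,s}$.

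*The circuit.* Its inputs are an option $i$ and, for each $u\in\{-q,\dots,q\}^d$, a string $y_u\in\{0,1\}^{2\ell}$, a bit $\sigma_u$ and a truth assignment. Call $u$ *active* if $i-u\in B$. The circuit accepts if, for each active $u$, the truth assignment satisfies the half of $y_u$ selected by $\sigma_u$. The circuit does not depend on the array.

For $h\in[2\ell]$, $c\in\{0,1\}$, $u'\in[2q]^d$ and $i'\in[q]^d$, it has these ports:

- $\mathsf{idle}(u,h,c)$, of value $0$ exactly when $u$ is active and bit $h$ of $y_u$ is $c$;
- $\mathsf{live}(u',h)$, of value $1$ exactly when $u'-i\in B$;
- $\mathsf{other}(i')$, of value $1$ exactly when $i'\ne i$;
- $\star$, of constant value $1$.

*The further arms.* For each $(u,h,c)$, add a selector. Its list contains $\mathsf{idle}(u,h,c)$. It also contains $\mathsf{live}(i'+s,h)$ for every $(i',s)\in[q]^d\times B$ such that $i'-s=u$ and bit $h$ of $y_{i',s}$ is $c$. For each option $i'$, add a selector $k_{i'}$ with list $\{\mathsf{other}(i'),\star\}$.

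Declare the tight assignments valid. Their option is the circuit input $i$, and their key is $(\sigma_{i-s})_{s\in B}$.

*Property (L1).* Consider a tight assignment and an active $u=i-s_1$. Let $c$ be bit $h$ of $y_u$. Selector $(u,h,c)$ cannot take its idle port, so it takes $\mathsf{live}(i+s_2,h)$ for some $s_2\in B$. By the definition of its list, there is a pair $(i',s)$ with
$$i'-s=i-s_1,\qquad i'+s=i+s_2,$$
such that bit $h$ of $y_{i',s}$ is $c$. Subtracting gives $2s=s_1+s_2$. Since $B$ lies on a sphere, $s=s_1=s_2$, and so $i'=i$.

Thus $y_{i-s}=y_{i,s}$ for every $s\in B$. As the circuit accepts, the key selects satisfiable formulas.

Conversely, given $i$, set $y_{i-s}=y_{i,s}$ and choose satisfiable halves and satisfying assignments. When $c$ is bit $h$ of $y_{i,s}$, give $\mathsf{live}(i+s,h)$ to selector $(i-s,h,c)$. Give $\star$ to $k_i$. Give every remaining further arm its $\mathsf{idle}$ or $\mathsf{other}$ port. This uses each port of value $1$ exactly once, so the assignment is tight.

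*The remaining properties.* Put $I_i=\{\star\}$ for all $i$. In a tight assignment with option $i$, arm $k_i$ must take $\star$, which gives (L2). Observation (P) gives (L3) with $\gamma=1/72$.

Give $\star$ the feature $1$ and all other agents the feature $0$. Let $\theta^0=0$, and let $\theta^i$ equal $\ln(1+\Delta)$ at $k_i$ and $0$ elsewhere. This gives (L4). The construction is explicit, so (L5) holds.

There are $O_d(A)$ indices $u,u',i'$. Each needs a fixed polynomial in $\ell$ of gates, ports and selectors, including arithmetic on $O(\log\ell)$ bits. The array affects only the selectors' lists, that is, the reward table. This proves the size bound. ∎

#### A.1.6 Completing the Proof

**The term $K\sqrt T$.** This part is standard and unconditional. Form $\lfloor K/2\rfloor$ blocks, each with two arms and one agent of feature $1$. Rewards are $1$ within a block and $0$ elsewhere. Pad to $K$ agents and $K$ arms. Put $\Delta=T^{-1/2}$. In each block, a uniformly chosen arm has parameter $\ln(1+\Delta)$ and the other has parameter $0$.

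By (3), the two alternatives for a block have divergence at most $1/4$ over the whole run. Their total variation distance is therefore less than $1/2$. In each round, the agent misses the better arm with probability at least $1/4$, which costs at least $\Delta/6$. Some instance thus has regret at least $\lfloor K/2\rfloor\sqrt T/24$. This proves the theorem when $Q>T$.

**The term $K(T/Q)^{2/3}$.** Suppose $Q\le T$. Choose $\delta>0$ with $5\delta<\min\{\varepsilon,1-b\}$, and set
$$d=\lceil2/\delta\rceil,\qquad K=\lceil\ell^{c_0/\delta}\rceil,\qquad q=\big\lceil(QK^{3\delta})^{1/d}\big\rceil,\qquad J=\lfloor K^{1-\delta}/q^d\rfloor.$$
The locks of Lemma A.3 then satisfy
$$A=\Theta(QK^{3\delta}),\qquad J=\Theta(K^{1-4\delta}/Q),\qquad g\ge AK^{-\delta}/d=\Omega(QK^{2\delta}).$$
Together, $J$ locks have at most $JA\ell^{c_0}\le K$ arms and agents. Pad both numbers to $K$.

We have $JAg=\Omega(QK^{1+\delta})$ and $\log|\mathcal M|\le K\log(K+1)$, so (5) holds. Let $\Delta$ be the largest power of two not exceeding $(\gamma/2)(Q/T)^{1/3}$. By Lemmas A.1 and A.2, for infinitely many $\ell$ some arrays and states give regret
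$$\Omega\big(JQ^{1/3}T^{2/3}\big)=\Omega\big(K^{1-4\delta}(T/Q)^{2/3}\big).$$
Taking the worse of the two instances proves Theorem 4.1. ∎

### A.2 Proof of Proposition 5.1

If $m=K$, there is at most one call. Otherwise $m+1>2D/Q$ and $Q>2D/K\ge4$.

The potential $\sum_k\log_2\det V_{k,t}$ starts at $0$ and never exceeds $D$, and each summand is nondecreasing. When staleness triggers a call, the potential has grown by more than $m+1$ since the previous call. So there are at most $2+D/(m+1)\le2+Q/2\le Q$ calls. ∎

### A.3 Proof of Theorem 5.2

We begin with a standard likelihood-ratio bound.

**Lemma A.4.** *With probability at least $1-1/T$, we have $\|\widehat\theta_{k,t}-\theta_k\|_{V_{k,t}}\le\beta$ for all $k$ and all $t\le T$.*

*Proof.* For fixed $\theta$, the process $\exp(l_{k,t}(\theta_k)-l_{k,t}(\theta))$ is a nonnegative martingale of mean one. Apply Ville's inequality to every arm and every point of a $(1/T)$-net of the unit ball, of size at most $(3T)^r$. Since $l_{k,t}$ is $2T$-Lipschitz, with probability at least $1-1/T$,
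$$l_{k,t}(\theta_k)\le\min_{\|\theta\|\le1}l_{k,t}(\theta)+\Gamma\quad\text{for all }k,t.$$

Let $P_n$ be the choice probabilities for an offered set $S$ at any $\theta$ in the ball. Give the outside option index $0$ and feature $x_0=0$. The Hessian of one term of $l_{k,t}$ is
$$\sum_{\{n,n'\}\subseteq S\cup\{0\}}P_nP_{n'}(x_n-x_{n'})(x_n-x_{n'})^\top\succeq\sum_{n\in S}P_nP_0\,x_nx_n^\top\succeq e^{-3}G(S).$$
Let $\theta^\circ$ be an exact minimizer over the ball. By first-order optimality, any $\theta$ in the ball whose loss is within $\Gamma$ of the minimum satisfies $\|\theta-\theta^\circ\|_{V_{k,t}}^2\le2e^3\Gamma+4$. Apply this to $\theta_k$ and $\widehat\theta_{k,t}$, and use the triangle inequality. ∎

The failure event contributes at most $K$ to the regret. Assume from now on that it does not occur.

**Lemma A.5.** *Suppose a call in round $\tau$ uses $\bar v$ and returns $\bar{\mathbf S}$. Then $R(\bar{\mathbf S};\bar v)\ge\max_{\mathbf S}R(\mathbf S;v)$. Moreover, for each nonempty $\bar S_k$,*
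$$R_k(\bar S_k;\bar v)-R_k(\bar S_k;v)\le\frac{6\beta}{|\bar S_k|+1}\max_{n\in\bar S_k}\|x_n\|_{V_{k,\tau}^{-1}}.$$

*Proof.* Lemma A.4 gives $0\le1-v_{n,k}/\bar v_{n,k}\le2\beta\|x_n\|_{V_{k,\tau}^{-1}}$.

In an optimal assignment for any attractions, each agent's reward is at least the revenue of its arm. Otherwise, by (2), deleting the agent would raise that revenue.

Apply (2) to a true optimal set $S_k^*$, with $\rho=R_k(S_k^*;v)$. The right side is zero at $v$ and nonnegative at $\bar v$. So $R_k(S_k^*;\bar v)\ge R_k(S_k^*;v)$, which proves the first claim.

Now take $\rho=R_k(\bar S_k;\bar v)$, so that $\sum_{n\in\bar S_k}\bar v_{n,k}(w_{n,k}-\rho)=\rho\le1$. By (2),
$$\Big(1+\sum_{n\in\bar S_k}v_{n,k}\Big)\big(\rho-R_k(\bar S_k;v)\big)=\sum_{n\in\bar S_k}(\bar v_{n,k}-v_{n,k})(w_{n,k}-\rho)\le2\beta\max_{n\in\bar S_k}\|x_n\|_{V_{k,\tau}^{-1}}.$$
The first factor is at least $(|\bar S_k|+1)/e$. ∎

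Put $\psi_{k,t}=\operatorname{tr}(V_{k,t}^{-1}G(S_{k,t}))\le1$. We have $\det V_{k,t+1}\ge(1+\psi_{k,t})\det V_{k,t}$, and $\psi\le\log_2(1+\psi)$ on $[0,1]$. Hence
$$\sum_{k,t}\psi_{k,t}\le D.\tag{6}$$

Once a call has been made, Lemma A.5 bounds the regret of round $t$ by
$$\sum_k\big[R_k(\bar S_k;\bar v)-R_k(S_{k,t};v)\big].$$
Each term is at most $1$. Call an arm *regular* if it is not stale and $S_{k,t}=\bar S_k$. We bound three groups of terms.

**Regular Arms.** We have $V_{k,t}\succeq V_{k,\tau}$, with determinant ratio at most $2$. So $V_{k,t}\preceq2V_{k,\tau}$. By Lemma A.5, the arm's term is at most $6\beta\sqrt{2\psi_{k,t}}$. By (6) and Cauchy–Schwarz, all such terms sum to at most $9\beta\sqrt{KTD}$.

**Other Arms During the Warm-up.** At most $m$ arms are stale, and Step 3 changes at most $2m$ arms. If $m=K$, no call has been made yet, but the whole round costs at most $K=m$. The total is at most $3mT_0$.

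**Other Arms After the Warm-up.** These arms are stale, so there are at most $m$ of them. For each one with a nonempty set, choose an agent attaining the maximum in Lemma A.5. The chosen pairs form a matching with at most $m$ pairs.

Weights never increase with time, and $\tau>T_0$. So, for every $t'\le T_0$, the weight of this matching in round $\tau$ is at most the weight of $E_{t'}$ in round $t'$. The latter is at most $4\sum_k\psi_{k,t'}$. Averaging over $t'$ and using (6) bounds the weight by $4D/T_0$. By Lemma A.5 and Cauchy–Schwarz, the stale arms cost at most $6\beta\sqrt{mD/T_0}$ per round.

Altogether,
$$\mathcal R(T)\le K+9\beta\sqrt{KTD}+3mT_0+6\beta T\sqrt{mD/T_0}.$$
If $Q>2D$, then $m=0$ and the last two terms are absent. Otherwise, the choice of $T_0$ and the bound $m\le2D/Q$ make both of them
$$O\big(m^{2/3}D^{1/3}(\beta T)^{2/3}\big)=O\big(D(\beta T/Q)^{2/3}\big).$$
Substituting $\beta=\widetilde O(\sqrt r)$ and $D=\widetilde O(Kr)$ completes the proof. ∎

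### A.4 Proof of Theorem 6.1

We now need many more options than arms. The following gadget lets one arm store a large table.

**Table Arms.** Let $\nu\ge2$ and $\mathcal Z\subseteq\{0,\dots,2^\nu-1\}$ be nonempty. Put
$$L=\nu+1,\qquad\lambda=\frac1{24L^2},\qquad\eta=2^{-\nu}\lambda,\qquad Z_0=\nu+\tfrac14,\qquad s^*=\lambda\big(Z_0^2+\tfrac3{16}\big).$$
A table arm has its own agents of two kinds. All their rewards lie in $(0,1)$.

- A *bit agent* $(h,c)$, for $0\le h<\nu$ and $c\in\{0,1\}$, has attraction $v=1+c2^h\eta$, price $\lambda v$, and reward $s^*+\lambda(2Z_0+1)$.
- An *entry* $z\in\mathcal Z$ has attraction $v_z=\frac12-2\eta z$, price $0$, and reward $s^*+\lambda\big(Z_0+\frac3{16v_z}-\frac{v_z}4\big)$.

**Lemma A.6.** *A table arm demands exactly the sets that consist of $\nu$ bit agents and one entry $z$, where $z$ is the sum of $c2^h$ over these bit agents. Its gap is at least $\gamma_0=\lambda\eta^2/(2L)$.*

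*Proof.* Consider a set with $\nu+y$ bit agents of total attraction $Z$, and $1+j$ entries of total attraction $Y$. Here $j\ge-1$, and the capacity gives $y+j\le0$. Substituting the rewards and prices shows that its surplus is
$$s^*+\frac{\lambda\,\Xi}{1+Z+Y},\qquad\Xi=-\Big(Z+\frac Y2-Z_0\Big)^2+\frac{3j}{16}+\frac14\sum_{z\ne z'}v_zv_{z'}.$$
The last sum runs over ordered pairs of entries in the set. The denominator is at most $2L$.

If $y=j=0$, then $\Xi=-\eta^2(\sum c2^h-z)^2$. This is zero for the sets in the statement and at most $-\eta^2$ otherwise.

For other $(y,j)$, first put $\eta=0$. Then $\Xi=-y(y+j/2)+j/4$, which is at most $-1/4$ in each case:

- If $j=-1$, then $y(y-\frac12)\ge0$ for every integer $y$.
- If $j=0$, then $y\ne0$ and $\Xi\le-1$.
- If $j\ge1$, then $y\le-j$ and $\Xi\le-j^2/2+j/4$.

Restoring $\eta$ can only decrease the last sum. It moves the squared quantity, whose absolute value was at most $L$, by at most $L\lambda$. Hence $\Xi\le-1/4+2L^2\lambda=-1/6$.

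Finally, suppose a set contains zero-reward agents. Deleting them does not lower its surplus and leaves fewer than $L$ agents, so the last bound applies. ∎

To make a table arm read $\nu$ wires of a circuit, add for each $(h,c)$ a port whose value is $1$ exactly when wire $h$ has value $c$. Add a selector of level $\lambda$ whose list contains this port and the bit agent $(h,c)$. In a tight assignment, the selector takes the port exactly when the port has value $1$. The bit agent then goes to the table arm, and otherwise it goes to the selector. Tightness therefore imposes exactly the condition that the wires encode an element of $\mathcal Z$.

**The Lock.** Index options by $i\in[g]\times[r-1]$, so that $A=g(r-1)$. Put $\nu=\lceil\log_2A\rceil+1$.

The circuit's inputs are an option $i$ and, for each slot $s\in[g]$, a string $y_s\in\{0,1\}^{2\ell}$, a bit $\sigma_s$ and a truth assignment. It checks that each truth assignment satisfies the half of $y_s$ selected by $\sigma_s$. Add two families of table arms.

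- For each $s\in[g]$ and $h\in[2\ell]$, one arm reads $i$ and bit $h$ of $y_s$. Its table contains, for each option $i'$, the pair formed by $i'$ and bit $h$ of $\phi^0_{i',s}\phi^1_{i',s}$.
- Each of $g$ *probe arms* reads $(i,0)$. Its table contains $(i',0)$ for every option $i'$.

Declare the tight assignments valid, with option $i$ and key $\sigma$. The first family forces $y_s=\phi^0_{i,s}\phi^1_{i,s}$, and the second imposes no condition. So (L1) holds.

For $i=(k,\kappa)$, let $k_i$ be the $k$th probe arm. Mark its entry $(i,0)$ and give this entry type $\kappa$. Let $I_i$ be the set of marked agents of type $\kappa$. Then $\mu=A$, and (L2) holds. Observation (P) gives (L3) with
$$\gamma=\gamma_0/A=\Omega(A^{-3}L^{-7}).$$

Let $e_1,\dots,e_r$ be the standard basis. A bit agent or entry of intended attraction $v$ gets the feature $\frac{10}9(\ln v)e_1$, plus $\frac12e_{\kappa+1}$ if it is marked with type $\kappa$. All other features are zero. Since $0.49\le v\le1.01$, every feature has norm less than $1$.

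The base parameter is $\frac9{10}e_1$ at table arms and $0$ elsewhere. To obtain $\theta^i$, add $2\ln(1+\Delta)e_{\kappa+1}$ at $k_i$. This gives (L4). Features range over polynomially many possible values, whose bits can be hard-wired, so (L5) holds.

For an absolute constant $c_1\ge2$ and large $\ell$, the lock has at most $g\ell^{c_1}$ arms. It has $(2\ell+1)gA$ entries and at most $g\ell^{c_1}$ other agents.

**Choice of Parameters.** Take $J=1$, $K=\lceil\ell^{3c_1/\varepsilon}\rceil$ and $g=\lfloor K/\ell^{c_1}\rfloor$, and pad to $K$ arms. Then $N\le K^2r$ and $L=O(\log K)$. Since $|\mathcal M|\le(N+1)^{KL}$,
$$Q\log|\mathcal M|=O\big(K^{2-\varepsilon}r\log^2K\big),\qquad Ag=\Omega\big(K^{2-2\varepsilon/3}r\big).$$
So (5) holds.

Let $\Delta$ be the largest power of two not exceeding $(A/T)^{1/3}$. As $a\ge11$ and $A\le Kr$, we have $\Delta\le(Kr)^{-10/3}\le\gamma/2$ for large $K$. By Lemmas A.1 and A.2, for infinitely many $K$ some instance has regret
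$$\Omega\big(\gamma A^{1/3}T^{2/3}\big)=\Omega\big(A^{-8/3}L^{-7}T^{2/3}\big).$$
For large $K$, this exceeds $T^{2/3}/(Kr)^3$. ∎
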